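\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the memory cost of variance reduction:\\ a staircase of rates in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\lambda$-SAGA algorithm of Bercu, Fredes and Gbaguidi stores $N$ gradients in order to
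minimize an average of $N$ functions on $\R^d$. Their best bound on its mean squared error
after $n$ steps is of order $1/n$. We ask how far this rate can be improved by an arbitrary
first-order algorithm with $M$ bits of memory, when the functions are drawn independently and
uniformly. We let $N$ tend to infinity, with $n\gg N\log N$, $d\ge (n/N)^{20}$,
$d\log N\ll M$ and $Mn/N^2\to\theta$. We first show that computing one full gradient to
accuracy $1/N$ has a sharp threshold at $\theta_c=\pi^2/(6\log 2)$. We then assume in
addition that $d=N^{1-o(1)}$ and that $\theta$ is not a multiple of $\theta_c$. Under the
restricted secant inequality and a Lipschitz condition at the minimizer, both with fixed
constants, we prove that the minimax mean squared error is
$n^{-\lceil\theta/\theta_c\rceil+o(1)}$. The lower bound already holds for smooth strongly
convex functions, with probability tending to one. It rests on an entropy inequality for
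randomly thinned sets.
\end{abstract}

\noindent\textbf{Keywords:} SAGA algorithm, variance reduction, bounded memory, minimax rates,
coupon collector

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\tag{$\mathcal P$}\label{pb}
 \min_{x\in\R^d} f(x),\qquad f(x)=\frac1N\sum_{k=1}^N f_k(x).
\end{equation}
At each step only one function $f_{U_t}$ is available, the indices $U_1,U_2,\dots$ being
independent and uniform on $[N]=\{1,\dots,N\}$. For $\lambda\in[0,1]$, \citet{bfg} studied the
recursion
\begin{equation}\tag{$\lambda$-SAGA}\label{saga}
 X_{t+1}=X_t-\gamma_t\Big(\nabla f_{U_{t+1}}(X_t)
 -\lambda\Big(g_{t,U_{t+1}}-\frac1N\sum_{k=1}^N g_{t,k}\Big)\Big),
\end{equation}
in which $g_{t,k}$ is the last computed gradient of $f_k$. Their assumptions only compare a
point $x$ with the minimizer $x^*$. For suitable steps $\gamma_t=c/t^\alpha$ with
$1/2<\alpha\le1$, they bound $\E\|X_n-x^*\|^{2p}$ by a multiple of $n^{-p\alpha}$. They also
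show that the table $(g_{t,k})$ multiplies the asymptotic covariance by $(1-\lambda)^2$.

The best mean squared error in these bounds has order $1/n$. Stochastic gradient descent (SGD),
which is the case $\lambda=0$, reaches it with a single vector of memory. Every $\lambda>0$
requires $N$ vectors, and with that much storage the constant step SAGA algorithm converges
geometrically on smooth strongly convex problems \citep{defazio}. Thus $\lambda$ interpolates
the variance, but not the storage. We study the rates that can be reached between these two
amounts of storage.

\medskip
\noindent\textbf{Our contributions.}

\smallskip\noindent
We consider all first-order algorithms that keep $M$ bits from one step to the next, and we
address three questions.
\begin{enumerate}[label=(\alph*)]
\item How much memory is needed to compute one full gradient from $n$ independent draws?
\item Below which amount of memory is the exponent in the rate $1/n$ optimal?
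\item What is the optimal exponent above this amount?
\end{enumerate}
The answers depend on the limit $\theta$ of $Mn/N^2$ as $N\to\infty$, and on the constant
\[
 \theta_c=\frac{\pi^2}{6\log 2}=2.373\ldots
\]
We assume that the number of epochs $T=n/N$ is much larger than $\log N$, that $d\ge T^{20}$,
and that $d\log N=o(M)$. The threshold for (a) is then $\theta=\theta_c$. If moreover
$d=N^{1-o(1)}$, the optimal mean squared error is $n^{-1+o(1)}$ for $0<\theta<\theta_c$, it is
$n^{-2+o(1)}$ for $\theta_c<\theta<2\theta_c$, and so on. Each unit of the exponent after the
first costs $\theta_cN^2/n$ bits. In smaller dimension, our upper and lower bounds on the
exponent do not match.

\medskip
\noindent\textbf{Organization of the paper.}

\smallskip\noindent
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the
algorithms and the problems. Section~\ref{sec:main} proves the entropy inequality and states
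its consequences, which are proved in the appendices.

\section{Related work}\label{sec:related}

Variance reduction methods remove the noise of the algorithm of \citet{rm} in two main ways.
SAG and SAGA keep a table \citep{leroux,defazio}, whereas SVRG makes periodic passes through
all the data \citep{jz}. Smaller tables have been obtained by sketching \citep{gower} and by
grouping the functions \citep{silage}. Our upper bound is an SVRG scheme in which each pass is
simulated from independent draws. The large gain per pass of SVRG on well-conditioned problems
was pointed out by \citet{hannah}.

The classical lower bounds for \eqref{pb} count oracle calls and leave memory unrestricted
\citep{ab,ws}. When the index of the sampled function is hidden, about $N^2$ draws are needed
for high accuracy \citep{arjevani,adjl}. Here the index is visible, as it is in \ref{saga}.
Trade-offs between memory and queries are known for a single nonsmooth convex function
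\citep{marsden,menart}, where the obstacle is the dimension and no sampling is involved.

The closest results come from complexity theory. \citet{rz} introduced the random-query model,
in which a program with bounded memory receives uniformly drawn coordinates of its input. In
our notation, they proved that a coupon collector who never wrongly declares the collection
complete needs $n(M+\log N)=\Omega(N^2)$. \citet{dinur} allowed errors and obtained this order,
up to logarithmic factors, for parity and majority. The scale $N^2/n$ is therefore due to these
authors. We find the exact constant, both for the problem of Raz and Zhan and for approximate
vector sums with errors allowed, and we derive the optimal exponents for \eqref{pb}. Our
arguments do not cover the Boolean functions treated by Dinur.

Several ingredients are borrowed. Attaching to each memory state a set of indices still to be
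collected follows \citet{rz}. The inner product test that detects whether a vector has
contributed to a sum is that of tracing attacks \citep{dwork}. The use of a transportation
inequality to obtain a strong converse goes back to \citet{marton}. Hiding successive
perturbations in nested balls is in the tradition of \citet{ny}. To our knowledge, the
functional of Section~\ref{sec:entropy} and its monotonicity are new.

\section{Algorithms with bounded memory}\label{sec:model}

An \emph{$M$-bit algorithm} has a state $Y_t\in\{0,1\}^M$, with $Y_0$ fixed, and free access
to a random seed independent of the indices. At step $t\in\{1,\dots,n\}$, it is given $t$,
$Y_{t-1}$ and $U_t$. It may query the value and the gradient of $f_{U_t}$ at up to $N$
adaptively chosen points, and it then writes $Y_t$. Computation within a step is unrestricted.
The output $X_n$ is a function of $Y_n$ and of the seed. No linearity or unbiasedness is
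required, but the algorithm cannot choose its indices.

We fix constants $0<\mu<1<L$, where the number $1$ only sets the scale.

\begin{assumption}\label{a1}
Each $f_k$ is continuously differentiable, and there is a point $x^*$ such that
$\nabla f(x^*)=0$, $\|x^*\|\le1$ and $\frac1N\sum_{k=1}^N\|\nabla f_k(x^*)\|^2\le1$.
\end{assumption}

\begin{assumption}\label{a2}
For every $x\in\R^d$, $\langle x-x^*,\nabla f(x)\rangle\ge\mu\|x-x^*\|^2$.
\end{assumption}

\begin{assumption}\label{a3}
For every $x\in\R^d$,
$\frac1N\sum_{k=1}^N\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\le L\|x-x^*\|^2$.
\end{assumption}

Apart from the two normalizations in Assumption~\ref{a1}, these are the conditions on the
functions in Theorem~3 of \citet{bfg}. Let $\cC$ be the class of families $(f_1,\dots,f_N)$
that satisfy them. The minimax error is
\[
 \cR=\inf_{M\text{-bit algorithms}}\ \sup_{\cC}\ \E\|X_n-x^*\|^2 .
\]
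An algorithm can always wait for index $1$, then for index $2$, and so on. This yields a full
gradient in about $N^2$ steps with almost no memory. The effect of memory is therefore to be
sought for $n\ll N^2$, and we let $N$ grow.

\begin{assumption}\label{a4}
The integers $n$, $d$ and $M$ depend on $N$. With $T=n/N$, we have as $N\to\infty$
\[
 \frac{T}{\log N}\to\infty,\qquad d\ge T^{20},\qquad d\log N=o\Big(\frac NT\Big),\qquad
 \frac{Mn}{N^2}\to\theta\in(0,\infty).
\]
\end{assumption}

The third condition says that a few vectors, stored to polynomial precision, fill a negligible
part of the memory. For instance, one may take $T$ of order $\log^2N$ and any $d$ between
$T^{20}$ and $N/\log^4N$. For large $N$, Assumption~\ref{a4} implies $T^{20}\le d\le N$ and
$\log n=O(\log N)$. All limits below are taken as $N\to\infty$, and logarithms are natural.

\section{Main results}\label{sec:main}

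We begin with the inequality that produces the constant $\pi^2/6$. We apply it to the
computation of one full gradient, and then to problem \eqref{pb}.

\subsection{An entropy inequality}\label{sec:entropy}

Let $H$ denote Shannon entropy, and set $h(u)=-u\log u-(1-u)\log(1-u)$. A \emph{$u$-random set}
contains each element of $[N]$ independently with probability $u$. In the next statement, $S_j$
represents the indices still to be collected at time $j\tau$, counted in epochs. The set $K_j$
represents the indices that are not drawn between times $j\tau$ and $(j+1)\tau$.

\begin{theorem}\label{th:entropy}
Let $0<\tau\le1/2$. Let $S_0,\dots,S_J$ and $K_0,\dots,K_{J-1}$ be random subsets of $[N]$,
with $S_0$ deterministic. Suppose that for each $j<J$, the set $S_j$ takes at most $e^\Lambda$
values, $K_j$ is an $e^{-\tau}$-random set independent of $S_j$, and
\[
 \E\big|(S_j\cap K_j)\setminus S_{j+1}\big|\le\varepsilon N .
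\]
If $p=\P(S_J=\emptyset)>0$, then
\begin{equation}\label{eq:entropy}
 \frac{\pi^2}{6}|S_0|\le J\tau\big(\Lambda+Nh(\tau)\big)
 +4JN\bigg(\frac\varepsilon p+\sqrt{\frac{\log(1/p)}{2N}}\bigg)^{1/2}.
\end{equation}
\end{theorem}

The proof uses a functional of the law of a random set $S\subset[N]$. With $B_u$ a $u$-random
set independent of $S$, put
\[
 \cV(S)=\int_0^1H(S\cap B_u)\,\frac{du}{u}.
\]
Under the change of variable $u=e^{-t}$, this is the entropy of the remaining set, integrated
over time, when each element of $S$ is removed at its first draw. Property (v) below expresses
that nothing is gained by delaying a removal.

\begin{lemma}\label{lem:V}
Let $S$ and $S'$ be random subsets of $[N]$.
\begin{enumerate}[label=(\roman*)]
\item If $S$ is deterministic, then $\cV(S)=\pi^2|S|/6$.
\item $\cV(S)\le4\sqrt{N\,\E|S|}$.
\item $\cV(S\cup S')\le\cV(S)+\cV(S')$.
\item If $0<\tau\le1/2$ and $K$ is an $e^{-\tau}$-random set independent of $S$, then
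\[
 \cV(S)\le\cV(S\cap K)+\tau\big(H(S)+Nh(\tau)\big).
\]
\item If $S\subset S'$ almost surely, then $\cV(S)\le\cV(S')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we have $H(S\cap B_u)=|S|h(u)$ and
\begin{equation}\label{eq:zeta}
 \int_0^1\frac{h(u)}u\,du=-\int_0^1\frac{\log(1-u)}{u}\,du=\frac{\pi^2}6 .
\end{equation}
For (ii), subadditivity of entropy and the bound $h(v)\le2\sqrt v$ give
\[
 H(S\cap B_u)\le2\sqrt u\sum_{k=1}^N\sqrt{\P(k\in S)}\le2\sqrt{uN\,\E|S|},
\]
and we integrate. Property (iii) holds because $(S\cup S')\cap B_u$ is a function of
$S\cap B_u$ and $S'\cap B_u$. For (iv), note that $K\cap B_u$ is a $ue^{-\tau}$-random set.
Therefore
\[
 \cV(S)-\cV(S\cap K)=\int_{e^{-\tau}}^1H(S\cap B_u)\,\frac{du}u .
\]
On this interval $1-u\le\tau$, so $H(S\cap B_u)\le H(S)+H(B_u)\le H(S)+Nh(\tau)$.

To prove (v), we pass from $S$ to $S'$ one coordinate at a time. We may thus suppose that the
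two sets agree outside a fixed index $k$. Fix $u\in(0,1)$, take $B_u$ independent of $(S,S')$,
and set
\[
 R=(S\cap B_u)\setminus\{k\},\qquad q=\P(k\in S\mid R),\qquad q'=\P(k\in S'\mid R).
\]
Then $q\le q'$. The event $\{k\in B_u\}$ is independent of $(S,S',R)$, so the chain rule gives
\[
 H(S\cap B_u)=H(R)+\E\,h(uq),\qquad H(S'\cap B_u)=H(R)+\E\,h(uq').
\]
By concavity, $h'\ge h'(u)$ on $(0,u]$. It follows that
\[
 H(S'\cap B_u)-H(S\cap B_u)\ge u\,h'(u)\,\E[q'-q]=u\,h'(u)\,\P(k\in S'\setminus S).
\]
The last probability does not depend on $u$, and $\int_0^1h'(u)\,du=h(1)-h(0)=0$. Integration
against $du/u$ proves (v).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
We work under $\widetilde\P=\P(\,\cdot\mid S_J=\emptyset)$, whose relative entropy with respect
to $\P$ is $\log(1/p)$. Let $\nu$ be the law of an $e^{-\tau}$-random set. Under $\P$, the
conditional law of $K_j$ given $S_j$ is $\nu$. By data processing and the chain rule,
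\[
 \widetilde\E\,D\big(\widetilde\P_{K_j\mid S_j}\,\big\|\,\nu\big)\le\log(1/p).
\]
We apply Lemma~\ref{lem:marton} conditionally on $S_j$, and then Jensen's inequality. On an
extension of the probability space, this gives a set $K_j'$ with law $\nu$, independent of
$S_j$ under $\widetilde\P$, such that
$\widetilde\E|K_j'\setminus K_j|\le\sqrt{N\log(1/p)/2}$. The set
$D_j=(S_j\cap K'_j)\setminus S_{j+1}$ therefore satisfies
\[
 \widetilde\E|D_j|\le\frac{\varepsilon N}p+\sqrt{\frac{N\log(1/p)}2}.
\]
We have $S_j\cap K_j'\subset S_{j+1}\cup D_j$ and $H(S_j)\le\Lambda$. Properties (iv), (v),
(iii) and (ii), used in this order under $\widetilde\P$, yield
\[
 \cV(S_j)\le\cV(S_{j+1})+4\sqrt{N\,\widetilde\E|D_j|}+\tau\big(\Lambda+Nh(\tau)\big).
\]
We sum over $j<J$. Since $\cV(S_J)=0$ and $\cV(S_0)=\pi^2|S_0|/6$, we obtain
\eqref{eq:entropy}.
\end{proof}

\subsection{The cost of one full gradient}

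Let $\cC_0\subset\cC$ be the class of families $f_k(x)=\frac12\|x-a_k\|^2$ with $\|a_k\|\le1$.
Here $x^*=-\nabla f(0)$, so solving \eqref{pb} amounts to computing one full gradient.

\begin{theorem}\label{th:mean}
Suppose that Assumption~\ref{a4} holds.
\begin{enumerate}[label=(\roman*)]
\item If $\theta<\theta_c$, then for every sequence of $M$-bit algorithms there are problems in
$\cC_0$ on which $\P(\|X_n-x^*\|\le1/N)\to0$.
\item If $\theta>\theta_c$, then for every $q>0$ there are $M$-bit algorithms such that
$\E\|X_n-x^*\|^2=O(n^{-q})$ uniformly over $\cC_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

\begin{remark}\label{rem:rz}
The same constant governs the coupon collector of \citet{rz}, for $n$ and $M$ as in
Assumption~\ref{a4}. Consider a deterministic $M$-bit algorithm that reads only the indices.
After $n$ draws it may declare that all indices have appeared, and this declaration must never
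be wrong. If $\theta<\theta_c$, the probability of a declaration tends to zero. If
$\theta>\theta_c$, it can be made to tend to one. This is proved at the end of
Appendix~\ref{app:mean}.
\end{remark}

\subsection{Optimal rates of convergence}

\begin{theorem}\label{th:lower}
Let $s\ge1$ be an integer, and suppose that Assumption~\ref{a4} holds with $\theta<s\theta_c$.
For every sequence of $M$-bit algorithms, there are problems in $\cC$ on which
\begin{equation}\label{eq:lower}
 \P\bigg(\|X_n-x^*\|^2\ge\Big(\frac{d}{N^2T^{11}}\Big)^{s}\bigg)\longrightarrow1 .
\end{equation}
In these problems each $f_k$ is infinitely differentiable, with
$\mu I_d\preceq\nabla^2f_k\preceq\sqrt L\,I_d$ on $\R^d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{th:upper}
Let $s\ge1$ be an integer, and suppose that Assumption~\ref{a4} holds with
$\theta>(s-1)\theta_c$. There is a constant $C=C(\mu,L,s,\theta)$ such that, for all large $N$,
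some $M$-bit algorithm with at most two gradient queries per step satisfies
\[
 \sup_{\cC}\E\|X_n-x^*\|^2\le\frac C{n^s}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The exponents in these two theorems agree in high dimension.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{a4} holds, that $d=N^{1-o(1)}$, and that $\theta/\theta_c$ is not
an integer. Then
\[
 \cR=n^{-\lceil\theta/\theta_c\rceil+o(1)} .
\]
\end{corollary}

\begin{proof}
Since $dT=o(N)$, we have $T=N^{o(1)}$. Hence $d/(N^2T^{11})=n^{-1+o(1)}$, and we apply
Theorems~\ref{th:lower} and~\ref{th:upper} with $s=\lceil\theta/\theta_c\rceil$.
\end{proof}

\begin{remark}
In the setting of Corollary~\ref{cor} with $\theta<\theta_c$, the bound \eqref{eq:lower} gives
$\sup_{\cC}\E\|X_n-x^*\|^{2p}\ge n^{-p-o(1)}$ for every $p>0$. The exponent $p\alpha$ of
\citet{bfg} therefore cannot be pushed beyond $p$, uniformly over $\cC$, however the table is
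compressed into this budget. Their algorithm also fills its table by an initial pass at a point
$X_0$, which our model does not provide. On our examples such a pass reveals nothing if
$\|X_0\|>1$, because every $f_k$ equals $\|x\|^2/2$ outside the unit ball. In the other
direction, Theorem~\ref{th:upper} reaches any fixed power of $1/n$ with $M/N=O(1/T)$ bits per
function, a quantity that tends to zero.
\end{remark}

\section{Conclusion}

Under independent sampling and Assumption~\ref{a4}, one accurate full gradient costs
$\theta_cN^2$ in the product of memory and time. When $d=N^{1-o(1)}$, and away from the
multiples of $\theta_c$, the optimal exponent is one plus the number of full gradients that the
budget can pay for. Two cases are not settled here. The first is the behavior at the multiples
of $\theta_c$. The second is smaller dimension. If $T=N^{o(1)}$ and $d=N^{\beta+o(1)}$ with
$0\le\beta<1$, our results only place the exponent between $s$ and $(2-\beta)s$, where
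$s=\lceil\theta/\theta_c\rceil$, and they do not cover fixed $d$.

\appendix

\section{Known inequalities}

We write $D(\cdot\|\cdot)$ for relative entropy.

\begin{lemma}[\citealp{marton}]\label{lem:marton}
Let $\nu$ be a product probability measure on $\{0,1\}^N$, and let $\nu'$ be any probability
measure on this set. There is a coupling of $\nu'$ and $\nu$ whose expected Hamming distance is
at most $\sqrt{ND(\nu'\|\nu)/2}$.
\end{lemma}

\begin{lemma}[\citealp{mcd}]\label{lem:mcd}
Let $F$ be a function of independent random variables, and suppose that changing the $i$-th
variable changes $F$ by at most $c_i$. Then
$\P(F-\E F\ge x)\le\exp(-2x^2/\sum_ic_i^2)$ for all $x>0$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 4.4.5]{vershynin}}]\label{lem:norm}
There is an absolute constant $C_0$ such that, for all $x>0$, an $N\times d$ matrix of
independent uniform signs has operator norm at most $C_0(\sqrt N+\sqrt d+x)$ with probability
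at least $1-2e^{-x^2}$.
\end{lemma}

\section{Proof of Theorem \ref{th:mean}}\label{app:mean}

We prove two lemmas, in the form needed for the later appendices as well.

\subsection{Guessing a sum}

Let $a_1,\dots,a_N$ be independent and uniform on $\{-1/\sqrt d,1/\sqrt d\}^d$, and set
\[
 \Sigma=\sum_{k=1}^Na_k,\qquad\Delta=\frac{\sqrt d}{T^5}\ge1 .
\]
A \emph{guessing procedure of length $m$} is a deterministic rule with $M$ bits of memory and a
fixed initial state, which runs through steps $t=0,\dots,m$. The index $U_0=k_0$ is prescribed.
The indices $U_1,U_2,\dots$ are independent, uniform, and independent of $a=(a_1,\dots,a_N)$.
From $t$, its previous state, $U_t$ and $a_{U_t}$, the procedure computes a new state $Y_t$ and
a list of at most $N+1$ guesses in $\R^d$. A guess $x$ is a \emph{hit} if
$\|x-\Sigma\|\le\Delta$. The procedure is not told whether a guess is a hit.

\begin{lemma}\label{lem:guess}
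Suppose that Assumption~\ref{a4} holds, that $N\le m\le n$, and that
$\limsup Mm/N^2<\theta_c$. Then the probability of at least one hit tends to zero, uniformly
over guessing procedures of length $m$.
\end{lemma}

\begin{proof}
We take $N$ large, in a way that does not depend on the procedure, and put
\[
 \tau=T^{-2},\qquad\delta=T^{-9},\qquad J=\Big\lceil\frac m{N\tau}\Big\rceil\le T^3+1 .
\]
We say that a guess $x$ \emph{certifies} $k$ if it is a hit and
$|\langle x-\Sigma,a_k\rangle|\le1/2$.

\medskip\noindent\emph{Step 1. A hit certifies almost every index.}
By Lemma~\ref{lem:norm} with $x=\sqrt N$, and since $d\le N$, the following holds with
probability at least $1-2e^{-N}$:
\begin{equation}\label{eq:good1}
 \sum_{k=1}^N\langle v,a_k\rangle^2\le9C_0^2\,\frac Nd\,\|v\|^2\qquad\text{for all }v\in\R^d.
\end{equation}
In that case a hit leaves at most $36C_0^2N/T^{10}\le\delta N$ indices uncertified.

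\medskip\noindent\emph{Step 2. An index that is never drawn is very unlikely to be certified.}
Fix $k\ne k_0$, and run the procedure with $U_1,\dots,U_m$ uniform on $[N]\setminus\{k\}$. Let
$q_k(a)$ be the probability, given $a$, that some guess of this run certifies $k$. For each
guess $x$ of this run, the vector $w=x-\Sigma+a_k$ is independent of $a_k$. If $x$ certifies
$k$, then $\|w\|\le2\Delta$ and $\langle w,a_k\rangle\ge1/2$. By Lemma~\ref{lem:mcd}, applied
conditionally on $w$, this has probability at most $\exp(-d/(32\Delta^2))$. Therefore
\[
 \E\,q_k(a)\le(m+1)(N+1)\exp(-T^{10}/32).
\]
We have $\log n=O(T)$ and $\delta^{-(J+1)}=\exp(O(T^3\log T))$. Markov's inequality and a union
bound show that, with probability tending to one,
\begin{equation}\label{eq:good2}
 q_k(a)\le\delta^{J+1}\qquad\text{for all }k\ne k_0 .
\end{equation}
From now on we fix $a$ satisfying \eqref{eq:good1} and \eqref{eq:good2}, and all probabilities
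are conditional on $a$. It suffices to show that a hit has probability less than $3/T$. There
is no hit at step $0$. Indeed, such a hit would certify some $k\ne k_0$ by Step~1, and this
would force $q_k(a)=1$.

\medskip\noindent\emph{Step 3. The sets of indices still to be collected.}
Suppose that the procedure is in state $y$ after step $t$, and that the later indices are
uniform on $[N]\setminus\{k\}$. Let $g_k(t,y)$ be the probability that $k$ is then certified at
one of the steps $t+1,\dots,m$. In particular $g_k(m,y)=0$.

Return to indices that are uniform on $[N]$. Let $\Pi$ be an independent Poisson process of
rate $N$, and put $t_j=\min(\Pi(j\tau),m)$. For $0\le j\le J$, set $S_j=\emptyset$ if a hit has
occurred by step $t_j$, and otherwise set
\[
 S_j=\big\{k\in[N]:\ g_k(t_j,Y_{t_j})\le\delta^{J+1-j}\big\}.
\]
Each $S_j$ takes at most $(m+2)2^M$ values. The set $S_0$ is deterministic. It contains
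$[N]\setminus\{k_0\}$ by \eqref{eq:good2}, since $g_k(0,Y_0)\le q_k(a)$.

Let $K_j$ be the set of indices that do not appear among the $U_t$ with
$\Pi(j\tau)<t\le\Pi((j+1)\tau)$. Let $\cF_j$ be the history of the Poisson process and of the
draws up to time $j\tau$. Then $S_j$ is $\cF_j$-measurable, and $K_j$ is an $e^{-\tau}$-random
set independent of $\cF_j$. We claim that, for $j<J$,
\begin{equation}\label{eq:drops}
 \E\big|(S_j\cap K_j)\setminus S_{j+1}\big|\le2\delta N .
\end{equation}
Define $G_k=1$ if $k$ is certified at one of the steps $t_j+1,\dots,t_{j+1}$, and
$G_k=g_k(t_{j+1},Y_{t_{j+1}})$ otherwise. Conditionally on $\cF_j$, on $\{k\in K_j\}$ and on the
number of draws in this period, these draws are independent and uniform on
$[N]\setminus\{k\}$. The tower property gives
\[
 \E[G_k\mid\cF_j,\ k\in K_j]=g_k(t_j,Y_{t_j}).
\]
The right-hand side is at most $\delta^{J+1-j}$ when $k\in S_j$. By Markov's inequality,
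\[
 \P\big(k\in S_j\cap K_j,\ G_k>\delta^{J-j}\big)\le\delta .
\]
Now suppose that $k\in(S_j\cap K_j)\setminus S_{j+1}$ and $G_k\le\delta^{J-j}<1$. By the
definition of $S_j$ and $S_{j+1}$, the first hit occurs in this period, and it does not certify
$k$. Step~1 allows at most $\delta N$ such indices. This proves \eqref{eq:drops}.

\medskip\noindent\emph{Step 4. Application of Theorem~\ref{th:entropy}.}
The Poisson variable $\Pi(J\tau)$ has mean at least $m$. By the central limit theorem,
$\P(t_J=m)\ge1/3$ for large $N$. Suppose that a hit has probability at least $3/T$. Since $\Pi$
is independent of the indices, $\P(S_J=\emptyset)\ge1/T$. Theorem~\ref{th:entropy} then gives
\[
 \frac{\pi^2}6(N-1)\le\Big(\frac mN+\tau\Big)\big(M\log2+\log(m+2)+Nh(\tau)\big)
 +4JN\bigg(2T^{-8}+\sqrt{\frac{\log T}{2N}}\bigg)^{1/2}.
\]
Since $N\ge T^{20}$ and $J\le T^3+1$, the last term is $O(N/T)$. Moreover $m/N\le T$,
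$Th(\tau)\to0$, $T\log(m+2)=o(N)$ and $\tau M=o(N)$. After division by $N$, we obtain
\[
 \frac{\pi^2}6\le\frac{Mm\log2}{N^2}+o(1).
\]
For large $N$, this contradicts the hypothesis on $m$.
\end{proof}

\subsection{Collecting each index once}

\begin{lemma}\label{lem:sweep}
Suppose that Assumption~\ref{a4} holds. Fix $\eta\in(0,1)$, put $\ell=\lfloor\eta n\rfloor$,
and let $b\ge1$ be an integer with $Nb+\ell\le n$. There is a rule, called a sweep, that reads
only the indices, lasts $Nb+\ell$ steps and uses at most $(1+\eta)\theta_cN/b+2$ bits. It
accepts or rejects each draw on arrival. It either accepts every index exactly once or reports
a failure, and the probability of failure is $O(n^{-q})$ for every $q>0$.
\end{lemma}

\begin{proof}
Index $k$ is \emph{released} just before step $(k-1)b+1$, and we accept its first draw after
release. Let $A_t$ be the set of released indices not yet accepted after step $t$. Since the
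time is known, the rule only needs to store $A_t$. A released index $k$ belongs to $A_t$ with
probability $p_{t,k}=(1-1/N)^{t-(k-1)b}$. For a set $A$ of released indices, define
\[
 \Lambda_t(A)=\sum_{k\in A}\log\frac1{p_{t,k}}
 +\sum_{k\text{ released},\ k\notin A}\log\frac1{1-p_{t,k}},
 \qquad\Lambda=(1+\eta)\frac{\pi^2N}{6b}.
\]
The numbers $e^{-\Lambda_t(A)}$ sum to one, so at most $e^\Lambda$ sets satisfy
$\Lambda_t(A)\le\Lambda$. We store the rank of $A_t$ among these sets. We move to a failure
state if $A_t$ is not among them, or if $A_t$ is nonempty after the last step. This takes at
most $\Lambda/\log2+2$ bits.

The function $x\mapsto h(e^{-x})$ on $(0,\infty)$ is unimodal and bounded by $1$. By
\eqref{eq:zeta}, its integral is $\pi^2/6$. The points $-\log p_{t,k}$ are spaced at least
$b/N$ apart, so
\[
 \E\,\Lambda_t(A_t)=\sum_{k\text{ released}}h(p_{t,k})\le\frac{\pi^2N}{6b}+2 .
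\]
Since $b\le T$, this is at most $\Lambda-\eta N/T$ for large $N$. Each logarithm in the
definition of $\Lambda_t$ lies in $[0,2T]$, because $t\le n$ and $\log N\le T$. Changing one
draw affects at most two indices, and so changes $\Lambda_t(A_t)$ by at most $4T$.
Lemma~\ref{lem:mcd} gives
\[
 \P\big(\Lambda_t(A_t)>\Lambda\big)\le\exp\big(-\eta^2N/(8T^5)\big).
\]
The probability of failure is thus at most $n\exp(-\eta^2N/(8T^5))+Ne^{-\ell/N}$. Both terms
are $O(n^{-q})$ for every $q$, since $T\le N^{1/20}$ and $T/\log N\to\infty$.
\end{proof}

For $\epsilon>0$, let $[v]_\epsilon$ be the vector obtained by rounding each coordinate of $v$
towards zero to a multiple of $\epsilon/\sqrt d$. Rounding moves $v$ by at most $\epsilon$ and
does not increase its norm. If $\|v\|$ and $1/\epsilon$ are bounded by fixed powers of $n$,
then $[v]_\epsilon$ can be stored in $O(d\log n)=o(M)$ bits.

\begin{proof}[Proof of Theorem~\ref{th:mean}]
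For (i), draw $a$ as above and condition on the seed and on the first index. The algorithm
becomes a guessing procedure whose only guess is $NX_n$. We add one idle step to give it length
$m=n$. If $\|X_n-x^*\|\le1/N$, then this guess is a hit. Lemma~\ref{lem:guess} shows that this
has probability $o(1)$ on average over $a$, and hence for some value of $a$.

For (ii), choose $\eta$ such that $(1+\eta)\theta_c<(1-\eta)\theta$, and run one sweep with
$b=\lfloor(1-\eta)T\rfloor$. We sum the vectors $[a_{U_t}]_\epsilon$ over the accepted draws,
with $\epsilon=n^{-q}$. The output is this sum divided by $N$, or $0$ in case of failure. For
large $N$, the sweep and the sum fit in $M$ bits. The mean squared error is at most
$n^{-2q}+O(n^{-q})$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:rz}]
For $\theta>\theta_c$, we run the same sweep and declare the collection complete if it
succeeds. For $\theta<\theta_c$, take $m=n$ and define $\tau$, $J$, $t_j$ and $K_j$ as in the
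proof of Lemma~\ref{lem:guess}. Let $S_j$ be the set of $k$ such that some sequence of $t_j$
indices avoiding $k$ leads to the state $Y_{t_j}$. Then $S_0=[N]$ and
$S_j\cap K_j\subset S_{j+1}$. If $t_J=n$ and a declaration is made, then $S_J=\emptyset$.
Step~4 applies unchanged, so a declaration has probability less than $3/T$ for large $N$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\begin{proof}
We hide $s$ independent sums in nested balls. Each sum becomes visible only after the previous
one has been guessed.

\medskip\noindent\emph{Step 1. The functions.}
Fix a smooth function $\varphi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For
a unit vector $a$, put $F_a(x)=\varphi(\|x\|^2)\langle a,x\rangle$. The operator norm of
$\nabla^2F_a$ is bounded by a constant $C_1$ that depends only on $\varphi$. Fix
$\kappa\in(0,1/8]$ such that $\kappa sC_1\le\min(1-\mu,\sqrt L-1)$, and set
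$\rho=\kappa\Delta/N\le1/2$.

For $i\le s$ and $k\le N$, let the vectors $a_{i,k}$ be independent and uniform on
$\{-1/\sqrt d,1/\sqrt d\}^d$. Define
\[
 z_0=0,\qquad z_i=z_{i-1}+\frac{\kappa\rho^{i-1}}N\sum_{k=1}^Na_{i,k},
\]
and let $\cB_i$ be the closed ball with center $z_i$ and radius $\rho^i$. Since
$\kappa+\rho\le1$, we have $\cB_0\supset\cB_1\supset\dots\supset\cB_s$. For $0\le i\le s$, put
\[
 f_k^{(i)}(x)=\frac12\|x\|^2-\kappa\sum_{l=1}^i\rho^{2(l-1)}
 F_{a_{l,k}}\Big(\frac{x-z_{l-1}}{\rho^{l-1}}\Big),\qquad f_k=f_k^{(s)}.
\]
The $l$-th term of the sum vanishes outside $\cB_{l-1}$. Hence
\begin{equation}\label{eq:hidden}
 f_k^{(l)}=f_k^{(i)}\quad\text{on the open set }\R^d\setminus\cB_i,\qquad i\le l\le s.
\end{equation}
The choice of $\kappa$ gives $\mu I_d\preceq\nabla^2f_k\preceq\sqrt L\,I_d$. For each $l$ we
have $\|z_s-z_{l-1}\|\le2\kappa\rho^{l-1}<\rho^{l-1}/2$, so every cutoff equals $1$ near $z_s$.
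Consequently
\[
 \nabla f_k(z_s)=z_s-\kappa\sum_{l=1}^s\rho^{l-1}a_{l,k}.
\]
These vectors have mean zero and norm at most $4\kappa$. Thus $x^*=z_s$ and
$\|x^*\|\le2\kappa$, and the family $(f_k)$ belongs to $\cC$.

\medskip\noindent\emph{Step 2. The time needed for each level.}
We regard the output $X_n$ as one more query, made at the end of step $n$. Set $\sigma_0=1$.
For $1\le i\le s$, let $\sigma_i$ be the first step with a query in $\cB_i$, or $\infty$ if
there is none. Then $\sigma_0\le\sigma_1\le\dots\le\sigma_s$. Put $m=\lceil n/s\rceil$. For
large $N$ we have $N\le m\le n$, and $Mm/N^2\to\theta/s<\theta_c$. We claim that
\begin{equation}\label{eq:level}
 \P\big(\sigma_i\le\min(n,\sigma_{i-1}+m)\big)\longrightarrow0,\qquad1\le i\le s .
\end{equation}
Call \emph{run $i$} the run of the algorithm on $(f_k^{(i)})$, with the same indices and the
same seed. By \eqref{eq:hidden}, runs $i,\dots,s$ coincide until the first query in $\cB_i$ has
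been chosen. In particular, $\sigma_i$ can be read from run $i$.

Condition on the seed, on the vectors $a_{l,k}$ with $l<i$, on the event $\sigma_{i-1}=t$ for
some $t\le n$, and on $U_1,\dots,U_t$. This event is determined by the first $t$ steps of run
$i-1$, which does not involve the vectors $a_{i,k}$. These vectors and the later indices
therefore keep their original joint law. Moreover, run $i$ enters step $t$ in the same state as
run $i-1$, and that state is now fixed.

Under this conditioning, $z_{i-1}$ is fixed and $f_k^{(i)}$ depends only on $k$ and $a_{i,k}$.
Replace each query $x$ of run $i$ by the guess
\[
 \frac{N(x-z_{i-1})}{\kappa\rho^{i-1}} .
\]
Steps $t,\dots,t+m$ of run $i$, with idle steps after step $n$, then form a guessing procedure
of length $m$ for $\sum_ka_{i,k}$, with prescribed index $U_t$. Since $\Delta=N\rho/\kappa$, a
guess is a hit exactly when the query lies in $\cB_i$. Lemma~\ref{lem:guess} is uniform over
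procedures, so \eqref{eq:level} follows.

\medskip\noindent\emph{Step 3. Conclusion.}
If $X_n\in\cB_s$, then $\sigma_s\le n$, and one of the $s$ increments $\sigma_i-\sigma_{i-1}$
is at most $m$. By \eqref{eq:level}, $\P(\|X_n-x^*\|\le\rho^s)\to0$ on average over the vectors
$a_{i,k}$. The same therefore holds for some deterministic choice of these vectors. Finally,
for large $N$,
\[
 \rho^2=\frac{\kappa^2d}{N^2T^{10}}\ge\frac d{N^2T^{11}},
\]
which gives \eqref{eq:lower}.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

\begin{proof}
Choose $\eta\in(0,1/(2s))$ such that $(1+\eta)(s-1)\theta_c<(1-2s\eta)\theta$. The algorithm
has $s$ descent phases of $\ell=\lfloor\eta n\rfloor$ steps each. If $s\ge2$, consecutive
phases are separated by a sweep from Lemma~\ref{lem:sweep}, with
\[
 b=\Big\lfloor\frac{(1-2s\eta)T}{s-1}\Big\rfloor .
\]
The total number of steps is at most $(1-2s\eta)n+(2s-1)\ell\le n$, and any remaining steps are
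idle. If a sweep fails, the output is $0$. Otherwise it is the last point of the last phase.

Let $P$ be the projection onto the unit ball, and set
\[
 \epsilon=n^{-s-1},\qquad t_*=\Big\lceil\frac{4L}{\mu^2}\Big\rceil,\qquad
 \gamma_t=\frac2{\mu(t+t_*)}\le\frac\mu{2L}.
\]
A phase performs the updates $x_{t+1}=[P(x_t-\gamma_tG_t)]_\epsilon$ for $0\le t<\ell$. Write
$U$ for the index of the current step. In the first phase, $x_0=0$ and $G_t=\nabla f_U(x_t)$.
For each later phase, let $z$ be the last point of the previous phase. The intervening sweep
computes $\hat g=\frac1N\sum_k[\nabla f_k(z)]_\epsilon$, and we take
\[
 x_0=z,\qquad G_t=\nabla f_U(x_t)-\nabla f_U(z)+\hat g .
\]

\medskip\noindent\emph{Memory.}
All iterates lie in the unit ball. There, Assumptions~\ref{a1} and~\ref{a3} give
$\|\nabla f_k\|\le\sqrt N(1+2\sqrt L)$. The current point, the point $z$ and the sum of rounded
gradients therefore take $o(M)$ bits. By the choice of $\eta$, a sweep uses at most a fixed
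fraction, less than one, of the $M$ bits. The budget is thus respected for large $N$.

\medskip\noindent\emph{Error.}
The success of the sweeps depends only on the indices drawn during the sweeps. We condition on
their success. The indices of the descent phases remain independent and uniform, and
$\|\hat g-\nabla f(z)\|\le\epsilon$.

Consider one phase, and condition also on its starting point. Let $G_t^0$ be $G_t$ with
$\hat g$ replaced by $\nabla f(z)$, and let $G_t^0=G_t$ in the first phase. Given the past,
$G_t^0$ has mean $\nabla f(x_t)$. It is the sum of $\nabla f_U(x_t)-\nabla f_U(x^*)$ and a
centered term. This term is $\nabla f_U(x^*)$ in the first phase, and
$\nabla f_U(x^*)-\nabla f_U(z)+\nabla f(z)$ in the others. Its second moment is at most $w$,
where $w=1$ in the first phase and $w=L\|z-x^*\|^2$ in the others. With
$v_t=\E\|x_t-x^*\|^2$, Assumption~\ref{a3} gives
\[
 \E\|G_t^0\|^2\le2Lv_t+2w .
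\]
The points $x_{t+1}$ and $P(x_t-\gamma_tG_t^0)$ lie in the unit ball, at distance at most
$2\epsilon$ from each other. Their squared distances to $x^*$ thus differ by at most
$8\epsilon$. Since $P$ is nonexpansive and fixes $x^*$, Assumption~\ref{a2} yields, with
$u=t+t_*$,
\[
 v_{t+1}\le(1-2\mu\gamma_t+2L\gamma_t^2)v_t+2\gamma_t^2w+8\epsilon
 \le\Big(1-\frac2u\Big)v_t+\frac{8w}{\mu^2u^2}+8\epsilon .
\]
After multiplication by $u(u-1)$, this becomes
\[
 u(u-1)v_{t+1}\le(u-1)(u-2)v_t+\frac{8w}{\mu^2}+8\epsilon u^2 .
\]
Summing over $t<\ell$ gives $v_\ell\le C'(v_0/\ell^2+w/\ell+\epsilon\ell)$, where $C'$ depends
only on $\mu$ and $L$.

Let $e_i$ be the mean squared error at the end of phase $i$, given the success of the sweeps,
and put $e_0=1$. We have shown that
\[
 e_i\le C''\Big(\frac{e_{i-1}}n+\frac1{n^s}\Big),\qquad1\le i\le s,
\]
where $C''$ depends only on $\mu$, $L$ and $\eta$. Hence $e_s=O(n^{-s})$. If a sweep fails, the
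squared error is at most $1$. By Lemma~\ref{lem:sweep}, this happens with probability
$o(n^{-s})$, and the theorem follows.
\end{proof}

\end{document}
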